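# THE SLOW RATE OF DEEP BREGMAN SCORE MATCHING IS ATTAINED BY A HUBER-TYPE GENERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman score matching over mixed ReLU–ReQU networks is known to estimate a bounded $m$-smooth score on $\mathbb R^d$ with squared error $\widetilde O(n^{-2m/(d+4m)})$, under tail and generator conditions. The proof uses a uniform deviation bound, so one might expect localization to improve the exponent. We show that no such improvement follows from two-sided curvature bounds on the generator. For a fixed, strongly convex Huber-type generator, the worst-case risk of empirical minimization has exactly this exponent after optimizing width and depth. This holds among architectures above a fixed size whose depth is at most a fixed power of the width. The sampling term of the known bound is attained up to a constant, even when the true score is itself a small network. A fixed $C^2$ generator has the same optimal exponent. For hypentropy with scale parameter in an explicit small range, we determine the order of the excess risk on an example where the estimator erases small score components. The optimal rate for a fixed generator with Lipschitz Hessian is not determined here.

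## 1 INTRODUCTION

Score matching fits the gradient of a log-density through an objective that needs only samples (Hyvärinen, 2005). Its Bregman version weights errors by the Hessian of a convex generator (Gutmann & Hirayama, 2011). A generator with large curvature near zero is meant to emphasize small score components.

Anonymous (2027) analyzes the empirical minimizer of this objective over mixed networks of width $W$ and depth $L$ with bounded outputs and Jacobians. The sampling term in that analysis is $WL\sqrt{\log(eWL)/n}$, and the resulting rate is $\widetilde O(n^{-2m/(d+4m)})$. Shen et al. (2023) obtained the same exponent for quadratic score matching with RePU networks. In regression, strong convexity would replace such a sampling term by roughly its square. We ask whether this is possible for Bregman score matching, and whether the generator matters.

Faster rates are known for the quadratic generator when higher derivatives of the candidates are constrained. Yakovlev et al. (2025) use such constraints to verify a Bernstein condition. Bonis et al. (2026) add a penalty and obtain $n^{-2m/(d+2m+2)}$ on the torus. Existing lower bounds rest on other mechanisms. Koehler et al. (2023) relate the inefficiency of score matching in exponential families to isoperimetry. Slow rates for general empirical minimizers arise from very large entropy (Birgé & Massart, 1993) or from several nearly optimal, well-separated candidates (Lecué & Mendelson, 2010). Our examples have finite pseudo-dimension, a correctly specified model, and excess risk equivalent to squared error. We know of no earlier lower bound matching the exponent $2m/(d+4m)$.

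The mechanism is specific to nonquadratic generators. Let $\varepsilon$ be the sampling term and $w$ the curvature at the predicted score value. A network can lower its empirical loss by order $w\varepsilon$ using ripples of negligible height whose slopes are adapted to the sample. It therefore gains by moving its values to where $w$ is larger. A move of size $\delta$ costs only order $\delta^2$ in population risk. If the curvature changes by a constant within distance $\sqrt\varepsilon$, the move is profitable and the squared error is of order $\varepsilon$.

Section 2 defines the generators and the estimator. Section 3 states the bounds, and Section 4 describes what remains open. All proofs are in the appendices.

## 2 PROBLEM SETUP

### 2.1 Notation

The sample $\mathcal D=(X_1,\dots,X_n)$ is drawn independently from a density $p$ on $\mathbb R^d$ with score $s^*=\nabla\log p$. We write $P$ and $P_n$ for the population and empirical measures, and $\|f\|$ for the $L^2(p)$ norm. The norm $\|f\|_{W^{m,\infty}}$ is the largest supremum norm of a coordinate of $f$ or of one of its partial derivatives of order at most $m$.

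The *model constants* are integers $d\ge1$ and $m\ge2$, and reals $H_0>0$, $M>H_0$, $B_J>dH_0$, $\gamma\ge1$ and $c_{\rm term}$. As in Anonymous (2027), $c_{\rm term}$ is sufficiently large in terms of $d,m$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on the model constants, and $n$ exceeds a threshold depending only on them. *With high probability* means with probability $1-o(1)$ as $n\to\infty$, uniformly in all parameters other than the model constants.

### 2.2 Curvature profiles and Bregman loss

A *profile* is a nonincreasing function $w:[0,\infty)\to(0,\infty)$. It defines

$$
h(y)=\int_0^{|y|}(|y|-z)w(z)\,dz,\qquad \phi(v)=\sum_{j=1}^d h(v_j),\qquad g(y)=\int_0^y z\,w(z)\,dz .
$$

The Bregman score-matching loss of the generator $\phi$ is

$$
\ell(f;x)=\sum_{j=1}^d\Big[g(|f_j(x)|)+w(|f_j(x)|)\,\partial_jf_j(x)\Big].\tag{1}
$$

Put $\mathcal L(f)=P\ell(f)$, $\widehat{\mathcal L}(f)=P_n\ell(f)$ and $\mathcal E(f)=\mathcal L(f)-\mathcal L(s^*)$.

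Table 1 lists the profiles we use. The large constants $\Lambda$ and $R$ depend only on the model constants and are chosen in the proofs. We set $b=1/R$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$.

Table 1: Curvature profiles.

| Generator | Profile $w(y)$ |
|---|---|
| Quadratic | $1$ |
| Huber-type | $\Lambda$ for $y<b$, and $1$ for $y\ge b$ |
| Steep | any profile equal to $\Lambda$ on $[0,b-n^{-1/4}]$ and to $1$ on $[b,\infty)$ |
| Modulus $\omega$ | $1+(\Lambda-1)\,\omega\big(R^2(b-y)_+\big)$ |
| Hypentropy (Ghai et al., 2020) | $(y^2+\beta^2)^{-1/2}$ |

The Huber-type generator is a quadratic plus a multiple of the Huber function. It does not depend on $n$, and it is steep for every $n$.

### 2.3 Network class and estimator

**Definition 1** (Mixed class; Anonymous, 2027). *The class $\mathcal F$ consists of networks $f:\mathbb R^d\to\mathbb R^d$ of width at most $W$ with at most $L$ hidden layers. ReLU layers come first, followed by at most $c_{\rm term}\log(eL)$ ReQU layers and an affine output. Members satisfy $\max_j|f_j|\le M$, and their weak Jacobians have Frobenius norm at most $B_J$.*

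We also keep that paper's pointwise derivative convention. Let $\widetilde J_f$ be the chain-rule Jacobian with $\mathrm{ReLU}'(0)=0$. In (1), $\partial_jf_j$ is the $j$th diagonal entry of

$$
J_f=\widetilde J_f\,\mathbf 1\{\|\widetilde J_f\|_F\le B_J\}.\tag{2}
$$

The estimator is any measurable $\widehat s\in\mathcal F$ with

$$
\widehat{\mathcal L}(\widehat s)\le\inf_{f\in\mathcal F}\widehat{\mathcal L}(f)+w(0)/n.\tag{3}
$$

All results hold for every such selection, including exact minimizers when they exist. Define

$$
V=W^2L^2\log(eWL),\qquad \varepsilon=\min\{1,\sqrt{V/n}\}.
$$

A size $(W,L)$ is *admissible* if $W\ge W_0$ and $L_0\le L\le W^\gamma$, where $W_0,L_0$ are large constants depending on the model constants. It is *resolving* if it is admissible and $W^L\ge n^8$. The schedule of Anonymous (2027),

$$
W=L=\lceil n^{d/(4d+16m)}\rceil,\tag{4}
$$

is resolving.

## 3 MAIN THEORETICAL RESULTS

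### 3.1 Matching bounds for steep generators

**Assumption 1** (Density class). *The density belongs to the class $\mathcal P$ of positive $C^1$ densities with $\|s^*\|_{W^{m,\infty}}\le H_0$ and $\mathbb E\exp(\|X\|_\infty/T)\le2$. Here $T$ is a sufficiently large constant depending on the model constants.*

The upper bound of Anonymous (2027) assumes that the generator has an $L_\phi$-Lipschitz Hessian. For monotone profiles, no continuity is needed.

**Theorem 1** (Upper bound). *Under Assumption 1, for every profile and all $W\ge d$, $L\ge2$,*

$$
\mathbb E_{\mathcal D}\,\mathcal E(\widehat s)\lesssim w(0)\Big(\varepsilon+\inf_{f\in\mathcal F}\|f-s^*\|^2\Big),\qquad 
\|\widehat s-s^*\|^2\le\frac{2}{w(M)}\,\mathcal E(\widehat s).
$$

Our main result shows that this bound is attained.

**Theorem 2** (Lower bound). *Let the profile be steep.*

*(a) For every resolving size there is $p\in\mathcal P$, whose score is a member of $\mathcal F$ of constant size, such that*

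$$
\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\asymp\min\Big\{1,\;WL\sqrt{\frac{\log(eWL)}n}\Big\}.
$$

*The lower bound also holds with high probability.*

*(b) For every admissible size,*

$$
\sup_{p\in\mathcal P}\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\gtrsim\varepsilon+V^{-2m/d}.
$$

**Corollary 1** (Optimal exponent). *For the Huber-type generator, and for every steep generator,*

$$
n^{-\frac{2m}{d+4m}}\lesssim\inf_{(W,L)\ \mathrm{admissible}}\ \sup_{p\in\mathcal P}\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\lesssim n^{-\frac{2m}{d+4m}}(\log n)^{2m+8m/d}.
$$

*Remark 1.* Steep profiles include smooth ones. These satisfy the generator assumption of Anonymous (2027) with curvature in $[1,\Lambda]$ and $L_\phi\asymp n^{1/4}$. The explicit constant in that paper, its equation (C.15), grows only like $\sqrt{\log L_\phi}$. Its non-asymptotic bound is therefore tight up to logarithms for these generators. Their Lipschitz constant does depend on $n$.

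### 3.2 Generators with continuous Hessian

The effect persists without a jump in curvature, and at a single density.

**Theorem 3** (Lower bound in terms of the modulus). *There is a density $p_b\in\mathcal P$, depending only on the model constants, with the following property. Let $\omega$ be any modulus, and let the size be resolving with $\varepsilon\le1/R$. Define $0<\rho<\delta\le1$ by*

$$
\delta^2=R\,\varepsilon\,\omega(\delta),\qquad \omega(\rho)=\omega(\delta)/R.\tag{5}
$$

*Then the score of $p_b$ lies in $\mathcal F$, and under $p_b$ the estimator for the modulus profile satisfies $\|\widehat s-s^*\|^2\gtrsim\rho^2$ with high probability.*

**Corollary 2** (Three regularity levels). *The mean-squared error has the following lower bounds, up to constant factors. The middle column assumes the conditions of Theorem 3. The last column holds for every admissible size.*

| $\omega(y)$ for $0<y\le1$ | At $p_b$ | Worst case over $\mathcal P$ |
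|---|---|---|
| $\exp\big(1-\sqrt{\log(e/y)}\big)$ | $\varepsilon\,e^{-O(\sqrt{\log n})}$ | $n^{-\frac{2m}{d+4m}}e^{-O(\sqrt{\log n})}$ |
| $y^\alpha$, $0<\alpha\le1$ | $\varepsilon^{2/(2-\alpha)}$ | $n^{-\frac{2m}{d+2m(2-\alpha)}}$ |
| $\min\{1,Ay\}$, $1\le A\le(R\varepsilon)^{-1/2}$ | $A^2\varepsilon^2$ | — |

*Constants in the second row also depend on $\alpha$.*

*Remark 2.* With Theorem 1, the first row gives a fixed, strongly convex $C^2$ generator whose optimal exponent is $2m/(d+4m)$. In the third row $L_\phi\asymp A$, so the lower bound grows from $\varepsilon^2$ to $\varepsilon$ with the Lipschitz constant of the Hessian.

### 3.3 Hypentropy and small score components

**Theorem 4** (Exact excess risk for hypentropy). *Let the size be resolving, and let $\varepsilon\le\beta\le\sqrt\varepsilon/(2\Lambda R)$. There is $p\in\mathcal P$ with $s^*\in\mathcal F$ for which the hypentropy estimator satisfies*

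$$
\mathbb E_{\mathcal D}\,\mathcal E(\widehat s)\asymp\frac\varepsilon\beta,\qquad 
\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2\gtrsim\Big(\frac{\varepsilon}{\beta\log n}\Big)^2 .
$$

*For the same density and class, the quadratic estimator $\widetilde s$ satisfies*

$$
\mathbb E_{\mathcal D}\,\mathcal E(\widetilde s)\lesssim\sqrt\varepsilon\log n,\qquad \mathbb E_{\mathcal D}\|\widetilde s-s^*\|^2\lesssim\varepsilon,
$$

*where $\mathcal E$ still denotes the hypentropy excess risk.*

*Remark 3.* The factor $w(0)=1/\beta$ in Theorem 1 is thus necessary. When $\varepsilon\le\beta=o(\sqrt\varepsilon/\log n)$, quadratic training beats hypentropy training on this example, even in hypentropy divergence. The proof shows that small nonzero components are shrunk to magnitude $O(\beta)$ on a set of constant probability.

## 4 CONCLUSION AND LIMITATIONS

The Hessian of a Bregman generator weights both the population error and the gain from overfitting the Jacobian term. For steep generators, the second effect makes the exponent $2m/(d+4m)$ exact. A faster general theorem must use more about the generator than two-sided curvature bounds, or must change the estimator.

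We do not determine the optimal exponent for a fixed generator with Lipschitz Hessian, including the quadratic one. The restriction $L\le W^\gamma$ is used to match the known upper and lower capacity bounds for networks. The results concern global empirical minimization at deterministic sizes. They do not cover early stopping, or the dual parameterization with $\beta=1$ used in the experiments of Anonymous (2027).

## REFERENCES

E. M. Achour, A. Foucault, S. Gerchinovitz, and F. Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. *NeurIPS*, 2022.

Anonymous. Non-asymptotic bounds for Bregman score matching with mixed ReLU-ReQU networks. Submitted to ICLR, 2027.

L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 1993.

T. Bonis, T. M. Pham Ngoc, and V. C. Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084, 2026.

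S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42(4), 2014.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

M. U. Gutmann and J. Hirayama. Bregman divergence as general framework to estimate unnormalized statistical models. *UAI*, 2011.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

G. Lecué and S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 16(3), 2010.

G. Shen, Y. Jiao, Y. Lin, and J. Huang. Differentiable neural networks with RePU activation: With applications to score estimation and isotonic regression. arXiv:2305.00608, 2023.

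Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *Journal de Mathématiques Pures et Appliquées*, 157, 2022.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

K. Yakovlev, A. Markovich, and N. Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.

## A PROOF NOTATION AND QUOTED RESULTS

Write $\nu=P-P_n$. Constants $c,C,c_0,c_1$ depend on the model constants but **not** on $\Lambda$ or $R$. We first choose $\Lambda\ge2$ large, then $R$ large in terms of $\Lambda$, and then $T$ and the threshold on $n$. Outer expectations are used where needed. For resolving sizes, $V\ge(L\log W)^2$, so

$$
\sqrt n\,\varepsilon\ge\log n.\tag{A.1}
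$$

For $f\in\mathcal F\cup\{s^*\}$, the function $h'(f_j)$ is bounded and Lipschitz, with $j$th partial derivative $w(|f_j|)\partial_jf_j$ almost everywhere. On the countably many level sets where $w$ jumps, both expressions vanish almost everywhere. Since $\nabla p=ps^*$ is integrable, integration by parts gives

$$
\mathcal E(f)=\sum_jP\,D_h(s_j^*,f_j),\qquad \frac{w(M)}2\|f-s^*\|^2\le\mathcal E(f)\le\frac{w(0)}2\|f-s^*\|^2,\tag{A.2}
$$

where $D_h(y,z)=h(y)-h(z)-h'(z)(y-z)$.

We use standard Vapnik–Chervonenkis (VC) counting, covering and Rademacher bounds (van der Vaart & Wellner, 1996), and four further results.

**(Q1)** (Anonymous, 2027, Lemmas C.1–C.2.) The matrix (2) is a version of the weak Jacobian. The classes $\{f_j:f\in\mathcal F\}$ and $\{\partial_jf_j:f\in\mathcal F\}$ have pseudo-dimension at most $CV$, whatever the values of $M$ and $B_J$.

**(Q2)** (Anonymous, 2027, Lemmas D.6–D.8 and Appendix E.4.) Under (4), uniformly over $\mathcal P$,
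$$\inf_{f\in\mathcal F}\|f-s^*\|^2\lesssim n^{-2m/(d+4m)}(\log n)^{2m+8m/d}.$$

**(Q3)** (Shen et al., 2022, Theorem 1.1.) For integers $k,l\ge1$, every $1$-Lipschitz function on $[0,1]$ is within uniform distance $131/(k^2l^2\log_3(k+2))$ of a ReLU network of width $81(k+2)$ and depth $11l+20$.

**(Q4)** (Chernozhukov et al., 2014, Corollary 5.1.) Suppose a class $\mathcal G$ is uniformly bounded by $C$ and has $L^2(Q)$ covering numbers at most $(C/\eta)^{CV}$ for all probability measures $Q$ and radii $\eta\le1$. If $0<r\le1$ and $PG^2\le Cr$ for all $G\in\mathcal G$, then, with a larger constant,

$$
\mathbb E\sup_{G\in\mathcal G}|\nu G|\le C\Big(\sqrt{r\log(e/r)V/n}+\log(e/r)V/n\Big).\tag{A.3}
$$

Appendix B bounds the gain from overfitting, and Appendix C constructs networks that achieve it. Appendices D and E compare this gain near the target and away from it. Such comparisons are familiar from least squares (Chatterjee, 2014).

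## B EMPIRICAL-PROCESS TOOLS

### B.1 Level sets and the upper bound

For $0<r\le1$, let

$$
Z(r)=\sup\big|\nu\big(\mathbf 1\{|f_j|\in I\}\,\xi\big)\big|.
$$

The supremum runs over $f\in\mathcal F$, $j\le d$, $\xi\in\{1,\partial_jf_j\}$, and intervals $I$ with $P(|f_j|\in I)\le r$.

**Lemma B.1** (Localized deviations). *The mean of $Z(r)$ is bounded by the right side of* (A.3), *and its variance is at most $C/n$. Moreover, $\mathbb EZ(1)\le C\varepsilon$.*

*Proof.* Subtracting a threshold in $[-M,M]$ from $\pm f_j$ changes only the output layer and at most doubles the output envelope. By (Q1), the sets $\{\pm f_j>y\}$, with both $f$ and $y$ varying, have VC dimension at most $CV$. Each set $\{|f_j|\in I\}$ is a Boolean combination of four of them.

Multiplying covers of these indicators with covers of the bounded class $\{\partial_jf_j\}$ verifies the entropy condition of (Q4). Second moments are at most $Cr$, so (A.3) applies. Since also $Z(1)\le C$, we get $\mathbb EZ(1)\le C\varepsilon$. Replacing one observation changes $Z(r)$ by at most $C/n$, and the Efron–Stein inequality bounds the variance. □

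*Proof of Theorem 1.* For $0\le y\le M$,

$$
w(y)=\int_0^{w(0)}\mathbf 1\{w(y)>z\}\,dz,\qquad g(y)=\int_0^Mz\,w(z)\mathbf 1\{y>z\}\,dz.\tag{B.1}
$$

The sets $\{w>z\}$ are intervals. Hence $\sup_f|\nu\ell(f)|\le d\,w(0)(1+M^2/2)Z(1)$. By (3),

$$
\mathcal E(\widehat s)\le\inf_f\mathcal E(f)+2\sup_f|\nu\ell(f)|+w(0)/n .
$$

Apply Lemma B.1 and (A.2). □

### B.2 Rescaling a network

For $0<\tau<1$, scaling the output layer maps $f\in\mathcal F$ to $\tau f\in\mathcal F$. Because of the indicator in (2), the identity $J_{\tau f}=\tau J_f$ can fail on a null set. A data-dependent network could place observations in that set.

**Lemma B.2** (Few exceptional observations). *Fix $\tau\in(0,1)$. Almost surely, for every $f\in\mathcal F$ and $j\le d$, the identity $\partial_j(\tau f)_j=\tau\,\partial_jf_j$ fails at no more than $CV$ observations.*

*Proof.* We use the classical ghost-sample argument. The exceptional set is $\{\partial_jf_j=0\ne\partial_j(\tau f)_j\}$, which is null. By (Q1) and Sauer's lemma, these sets cut out at most $(N+1)^k$ subsets of any $N$ points, for an integer $k\le CV$.

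Extend the sample to $N$ independent observations. If an exceptional set contains more than $k$ of the first $n$ observations, then it almost surely contains none of the others. Under a uniformly random ordering of the $N$ points, a given subset of size greater than $k$ falls within the first $n$ positions with probability at most $(n/N)^{k+1}$. The event in question thus has probability at most $(N+1)^k(n/N)^{k+1}$. Let $N\to\infty$. □

## C HARD DENSITIES AND COMPARISON NETWORKS

### C.1 Scores with a plateau

Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. On $[0,1]$, let $\chi(x)$ be the normalized integral of $t^m(1-t)^m$ over $[0,x]$. Then $\chi\in C^m(\mathbb R)$. Put $a=\min\{1,H_0\}/(2\|\chi\|_{W^{m,\infty}})$, and take $R\ge2+2/a$. For $0\le u\le2b$, define

$$
\sigma_u(x)=-\operatorname{sgn}(x)\big[u\,\chi(|x|)+a\,\chi(|x|-R-1)\big],\qquad s_u(x)=(\sigma_u(x_j))_{j\le d}.
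$$

Let $p_u$ be the product density with score $s_u$. Since $u\le a$, we have $\|s_u\|_{W^{m,\infty}}\le H_0$.

The unnormalized marginal $\exp\int_0^x\sigma_u$ lies in $[e^{-4},1]$ for $|x|\le R+1$. It is everywhere at most $\min\{1,e^{-a(|x|-R-2)}\}$. Its integral therefore lies in $[2e^{-4}R,4R]$, and $p_u\in\mathcal P$ for large $T$.

On the plateau $1\le|x|\le R+1$, we have $|\sigma_u|=u$, and the marginal density lies between $c/R$ and $C/R$. Also,

$$
P(|s_{u,j}|\ne u)\le q:=e^4(2+1/a)/R.\tag{C.1}
$$

Take $R$ so large that $2q<1$. For resolving sizes, Lemma B.1, (A.1) and Chebyshev's inequality give, with high probability,

$$
Z(1)\le C\varepsilon,\qquad\text{and}\qquad Z(2q)\le CR^{-1/3}\varepsilon\ \text{ if }\varepsilon\le R^{-1/2}.\tag{C.2}
$$

### C.2 Ripples that can be switched on and off

Let the size be resolving. For a small constant $c_0$, put $K=\min\{n,\lfloor c_0V\rfloor\}$ and $N=4Kn$. With $z=(x_1-1)/R$, define for $k=1,\dots,K$

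$$
A_k=\Big[\frac{k-3/4}K,\frac{k-1/4}K\Big],\qquad \zeta_k(x)=aR\,\operatorname{dist}(z,\mathbb Z/N)\,\mathbf 1\{z\in A_k\}.
$$

The endpoints of $A_k$ lie in $\mathbb Z/N$, so $\zeta_k$ is continuous. Its slope is $\pm a$ on the slab $\{z\in A_k\}$, which lies in the plateau. Since $K\to\infty$, we have $0\le\zeta_k\le1/n$ for large $n$.

**Lemma C.1** (Realization). *For $0\le v\le2b$, the field $s_v$ is a member of $\mathcal F$ of constant size. For every $\theta\in\{0,1\}^K$, the field $f_\theta=s_v-e_1\sum_k\theta_k\zeta_k$ belongs to $\mathcal F$.*

*Proof.* We store $\theta$ using (Q3), generate the ripples by folding as in Telgarsky (2016), and combine the two by a minimum. The first layer clips $z$ to $[0,1]$.

*Step 1: Generate the waves.* Let $U=\lfloor W/8\rfloor$ and $r=\lfloor L/3\rfloor$. On $[0,1]$, the map $y\mapsto\operatorname{dist}(Uy,2\mathbb Z)$ needs one ReLU layer of width $U$. Its $r$-fold composition is $\operatorname{dist}(U^ry,2\mathbb Z)$. For large $W_0,L_0,n$,
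$$U^r\ge W^{0.3L}\ge n^{2.4}\ge2N.$$
Using the inputs $2Nz/U^r$ and $2Kz/U^r$ and rescaling the outputs yields $\operatorname{dist}(z,\mathbb Z/N)$ and $\operatorname{dist}(z,\mathbb Z/K)$.

*Step 2: Store the switches.* The function equal to $\theta_k\operatorname{dist}(z,\mathbb Z/K)$ on $[(k-1)/K,k/K]$ is $1$-Lipschitz. By (Q3), a ReLU network $G$ of width at most $W/8$ and depth at most $r$ approximates it within $C/(W^2L^2\log W)$. Since $L\le W^\gamma$, this error is at most $C/V$, and hence at most $1/(16K)$ for small $c_0$.

*Step 3: Combine the branches.* Consider

$$
\Big[\min\Big\{\operatorname{dist}(z,\mathbb Z/N),\ \operatorname{dist}(z,\mathbb Z/K)-\frac1{4K},\ G(z)-\frac1{16K}\Big\}\Big]_+ .
$$

Outside $\bigcup_kA_k$, the second entry is negative. On $A_k$ with $\theta_k=0$, the third is nonpositive. On $A_k$ with $\theta_k=1$, the third exceeds the second. There the second is the distance to the endpoints of $A_k$, so it is at least the first. The expression therefore equals $\sum_k\theta_k\zeta_k/(aR)$ exactly. It needs three more ReLU layers of constant width.

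*Step 4: Add the score.* The value $\sigma_v(x_j)$ is a polynomial of degree at most $2m+1$ in the four numbers obtained by clipping $\pm x_j$ and $\pm x_j-R-1$ to $[0,1]$. Compute these in the first layer and carry them through the ReLU block. The identity $y^2=\mathrm{ReQU}(y)+\mathrm{ReQU}(-y)$ realizes products and the identity map exactly. A ReQU block of constant size can thus evaluate the polynomials and carry the ripples. All size constraints hold for large $W_0,L_0$. Finally, the coordinates of $f_\theta$ are bounded by $H_0$, and its Jacobian is diagonal with entries bounded by $H_0$. □

### C.3 The estimator must overfit

**Lemma C.2** (Lower bound on the empirical gain). *Let the size be resolving, let $0\le v\le u\le2b$, and suppose $w(v+1/n)\ge w(v)/2$. Under $p_u$, with high probability,*

$$
\nu\ell(\widehat s)\ge c_1w(v)\,\varepsilon-d\,h(u-v)-w(0)\,\varepsilon/R .
$$

*Proof.* We switch on exactly those ripples whose derivative term lowers the empirical loss.

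*Step 1: Compute the effect of the ripples.* Put $Y_k=w(v+\zeta_k)\,\partial_1\zeta_k/w(v)$ and $S_k=P_nY_k$. There are finitely many $f_\theta$, so almost surely their selected and classical derivatives agree at every observation. Also, $g(v+\zeta_k)-g(v)\le w(0)/n$. Choosing $\theta_k=\mathbf 1\{S_k>0\}$ and using (3) gives

$$
\widehat{\mathcal L}(\widehat s)\le\widehat{\mathcal L}(s_v)-w(v)\sum_k(S_k)_++2w(0)/n.\tag{C.3}
$$

*Step 2: Bound the sum from below.* Almost everywhere, $a/2\le|Y_k|\le a$ on a slab of probability between $c/K$ and $C/K$, and $Y_k=0$ elsewhere. Moreover, $Y_k=\partial_1\Gamma_k$ for $\Gamma_k=w(v)^{-1}\int_v^{v+\zeta_k}w$. Integration by parts gives $PY_k=u\,P\Gamma_k\in[0,C/(nK)]$. Since $K\le n$,

$$
\mathbb ES_k^2\ge\frac c{nK},\qquad \mathbb ES_k^4\le C\Big(\frac1{n^2K^2}+\frac1{n^3K}\Big)\le\frac C{(nK)^2}.
$$

Because $\mathbb ES_k\ge0$, Hölder's inequality yields

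$$
2\,\mathbb E(S_k)_+\ge\mathbb E|S_k|\ge\frac{(\mathbb ES_k^2)^{3/2}}{(\mathbb ES_k^4)^{1/2}}\ge\frac c{\sqrt{nK}}.
$$

Thus $\sum_k(S_k)_+$ has mean at least $c\sqrt{K/n}\ge2c_1\varepsilon$. The slabs are disjoint, so replacing one observation changes the sum by at most $2a/n$. Its variance is at most $C/n$. By (A.1), it exceeds $c_1\varepsilon$ with high probability.

*Step 3: Compare the risks.* Chebyshev's inequality and (A.1) give $\widehat{\mathcal L}(s_v)+2w(0)/n\le\mathcal L(s_v)+w(0)\varepsilon/R$ with high probability. For $y,t\ge0$, monotonicity of $w$ gives

$$
D_h(y+t,y)=\int_0^t(t-z)w(y+z)\,dz\le h(t).\tag{C.4}
$$

The functions $\sigma_u,\sigma_v$ never have opposite signs, and $0\le|\sigma_u|-|\sigma_v|\le u-v$. Hence
$$\mathcal L(s_v)\le\mathcal L(s_u)+d\,h(u-v)\le\mathcal L(\widehat s)+d\,h(u-v).$$
Substitute these bounds into (C.3). □

### C.4 The approximation term

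The next lemma adapts the known VC obstruction to approximation (see Achour et al., 2022) to score fields.

**Lemma C.3.** *For admissible sizes, $\sup_{p\in\mathcal P}\inf_{f\in\mathcal F}\|f-s^*\|^2\gtrsim V^{-2m/d}$. If the size is admissible but not resolving, then $V^{-2m/d}\ge\varepsilon$.*

*Proof.* Choose $\Psi\in C_c^\infty((0,1)^d)$ with $\partial_1\Psi\ge1$ on a cube $Q$. For an integer $k$ and signs $\theta_i$ indexed by $i\in\{0,\dots,k-1\}^d$, set

$$
p^\theta(x)\propto p_0(x)\exp\Big(c\,k^{-m-1}\sum_i\theta_i\Psi(kx-i)\Big).
$$

The score of $p_0$ vanishes on $[0,1]^d$. For small $c$ and large $T$, we have $p^\theta\in\mathcal P$ and $p^\theta\gtrsim1$ on $[0,1]^d$. At $x_{i,z}=(i+z)/k$ with $z\in Q$, the first score coordinate has sign $\theta_i$ and magnitude at least $ck^{-m}$. With the convention $\operatorname{sgn}0=-1$,

$$
\inf_f\|f-s^*\|^2\gtrsim k^{-2m-d}\int_Q\min_f\#\{i:\operatorname{sgn}f_1(x_{i,z})\ne\theta_i\}\,dz .
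$$

For uniformly random signs, (Q1) and the VC Rademacher bound give
$$\mathbb E_\theta\max_f\sum_i\theta_i\operatorname{sgn}f_1(x_{i,z})\le C\sqrt{Vk^d}.$$
Choose $k^d\asymp V$ so that the right side is at most $k^d/2$. The expected integrand is then at least $k^d/4$, which proves the first claim.

If $W^L<n^8$, then $\log V\le3(1+\gamma)\log W\le24(1+\gamma)(\log n)/L_0$. For large $L_0$ this gives $V\le n^{d/(d+4m)}$, which is equivalent to $V^{-2m/d}\ge\sqrt{V/n}$. □

## D PROOFS OF THEOREMS 2 AND 4

### D.1 A large curvature contrast displaces the estimator

**Proposition D.1.** *Let the size be resolving. Let $0\le v\le u\le2b$ and $0<y_1\le y_2<u$ satisfy*

$$
w(v+1/n)\ge\frac{w(0)}2,\qquad w(y_1)\le\frac{w(0)}\Lambda,\qquad h(u-v)\le\frac{2w(0)\varepsilon}R .
$$

*Assume also that $\varepsilon\le R^{-1/2}$ or $y_2-y_1\ge b/2$. Under $p_u$, with high probability, some coordinate $j$ satisfies*

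$$
P\big(|s_{u,j}|=u,\ |\widehat s_j|\le y_2\big)\ge q.\tag{D.1}
$$

*In particular, $\|\widehat s-s_u\|^2\ge q(u-y_2)^2$.*

*Proof.* A network that rarely takes high-curvature values cannot achieve the gain required by Lemma C.2. Write $f=\widehat s$, and work on the events of (C.2) and Lemma C.2. Suppose (D.1) fails for all $j$. By (C.1), $P(|f_j|\le y_2)\le2q$ for all $j$.

*Step 1: Control the high-curvature region.* We claim that every interval $I\subset[0,y_1]$ satisfies

$$
\big|\nu\big(\mathbf 1\{|f_j|\in I\}\partial_jf_j\big)\big|\le CR^{-1/3}\varepsilon.\tag{D.2}
$$

If $\varepsilon\le R^{-1/2}$, this follows from (C.2). Otherwise $y_2-y_1\ge b/2$. Let $\Upsilon$ equal $1$ on $[0,y_1]$, equal $0$ on $[y_2,\infty)$, and be affine in between. Then $\Upsilon(|f_j|)$ takes values in $[0,1]$ and is $2RB_J$-Lipschitz. The class of all such functions is totally bounded in the uniform norm on each compact set, and the densities $p_u$ are uniformly tight. So, with high probability, $|\nu G|\le q$ for every $G$ in that class.

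It follows that $P_n(|f_j|\le y_1)\le3q$. The left side of (D.2) is then at most $5qB_J\le CR^{-1/2}\varepsilon$, which proves the claim.

*Step 2: Compare the gains.* In (B.1), the set $\{w>z\}$ lies in $[0,y_1]$ whenever $z\ge w(y_1)$. Also, $g(M)\le w(0)y_1^2/2+w(y_1)M^2/2$. Hence

$$
\nu\ell(f)\le Cw(0)R^{-1/3}\varepsilon+d\,[w(y_1)+g(M)]\,Z(1)\le Cw(0)\,\varepsilon\,(R^{-1/3}+\Lambda^{-1}).
$$

Lemma C.2 gives $\nu\ell(f)\ge w(0)\varepsilon\,[c_1/2-(2d+1)/R]$. These bounds are contradictory for large $\Lambda$ and $R$. □

We use one instance twice. For a steep or modulus profile with $\varepsilon\ge1/R$, take $(v,y_1,y_2,u)=(0,b,3b/2,2b)$. The hypotheses hold because $h(2b)\le2w(0)/R^2$. Thus, with high probability under $p_{2b}$,

$$
\|\widehat s-s^*\|^2\ge qb^2/4\gtrsim1.\tag{D.3}
$$

### D.2 Proofs of Theorem 2 and Corollary 1

*Proof.* If $\varepsilon\ge1/R$, the lower bound in part (a) is (D.3). Otherwise take

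$$
v=b-2n^{-1/4},\qquad y_1=y_2=b,\qquad u=b+b\sqrt\varepsilon .
$$

Then $w(v+1/n)=\Lambda$ and $w(y_1)=1$. By (A.1), $u-v\le2b\sqrt\varepsilon$ for large $n$, so $h(u-v)\le2w(0)\varepsilon/R^2$. Proposition D.1 gives $\|\widehat s-s_u\|^2\ge qb^2\varepsilon$ with high probability.

In both cases the score lies in $\mathcal F$ by Lemma C.1, so Theorem 1 gives the matching upper bound. Part (b) follows from part (a) and Lemma C.3.

For Corollary 1, note that $\max\{\varepsilon,V^{-2m/d}\}\ge n^{-2m/(d+4m)}$ for every $V$. The upper bound is Theorem 1 with (4) and (Q2). □

### D.3 Proof of Theorem 4

*Proof.* We choose a plateau height at which erasing the plateau costs less than it gains.

*Step 1: Choose the density.* The range of $\beta$ forces $\varepsilon\le R^{-1/2}$ and $n^{-1/2}\le\beta\le1$. Define $u>0$ by $h(u)=\varepsilon/(R^2\beta)$. Since $w\ge1/2$ on $[0,1]$, we have $h(2b)\ge R^{-2}\ge h(u)$, so $u\le2b$. Since $h(u)\le u^2/(2\beta)$, we have $u\ge\sqrt\varepsilon/R\ge2\Lambda\beta$. Proposition D.1 therefore applies with $v=0$ and $y_1=y_2=\Lambda\beta$.

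*Step 2: Bound the hypentropy errors.* The triangle inequality in $\mathbb R^2$ gives $w(y_1+z)\ge w(z)/(\Lambda+1)$ for $z\ge0$. Also, $h(y)/y^2=\int_0^1(1-t)w(ty)\,dt$ is nonincreasing. By the integral formula in (C.4), on the set in (D.1),

$$
D_h(s_{u,j},\widehat s_j)\ge D_h(u,y_1)\ge\frac{h(u/2)}{\Lambda+1}\ge\frac{h(u)}{4(\Lambda+1)}.
$$

Hence $\mathcal E(\widehat s)\gtrsim\varepsilon/\beta$ with high probability. Theorem 1 gives the reverse inequality in expectation. Moreover, $\|\widehat s-s_u\|^2\ge qu^2/4$, and $h(u)\le u\operatorname{arsinh}(1/\beta)$ gives $u\gtrsim\varepsilon/(\beta\log n)$.

*Step 3: Bound the quadratic estimator.* Theorem 1 with $w=1$ gives $\mathbb E_{\mathcal D}\|\widetilde s-s_u\|^2\lesssim\varepsilon$. For $y,z\in[-M,M]$, the hypentropy divergence satisfies
$$D_h(y,z)\le|y-z|\,|h'(y)-h'(z)|\le2\operatorname{arsinh}(M/\beta)\,|y-z|.$$
The Cauchy–Schwarz inequality completes the proof. □

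## E PROOFS OF THEOREM 3 AND COROLLARY 2

### E.1 Proof of Theorem 3

*Proof.* The curvature contrast may now tend to zero, so bounds that are sharp only up to constants cannot be compared directly. Instead, we compare the estimator with a contraction of itself. The contraction keeps the same ripples and moves them to higher curvature.

Concavity makes $y^2/\omega(y)$ increase continuously from $0$ to $1$ on $(0,1]$, so (5) has a solution. Put

$$
t=b\delta,\qquad\tau=1-t,\qquad\Delta=(\Lambda-1)\omega(\delta),\qquad I_0=[b-b^2\rho,\ b+b^2\rho].
$$

From (5), $\delta\le\omega(\delta)$ and $\Lambda\ge2$, we obtain

$$
\Lambda t\le2\Delta/R,\qquad\Lambda\varepsilon\le2\Delta/R,\qquad\Lambda t^2\le2\Delta\varepsilon/R.\tag{E.1}
$$

Sample from $p_b$ and write $f=\widehat s$. Work on the events of (C.2), Lemma B.2, and Lemma C.2 with $v=u=b$. Suppose that $\|f-s_b\|^2<qb^4\rho^2$. By Markov's inequality and (C.1), $P(|f_j|\notin I_0)\le2q$ for every $j$. We derive a contradiction.

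*Step 1: Freeze a coefficient at the plateau value.* Let $\Phi:[0,M]\to[0,\bar\Phi]$ have superlevel sets that are intervals, and oscillation at most $\kappa$ on $I_0$. Then, for $\xi\in\{1,\partial_jf_j\}$,

$$
\big|\nu\big(\Phi(|f_j|)\xi\big)-\Phi(b)\,\nu\xi\big|\le2\bar\Phi Z(2q)+2\kappa Z(1)\le C\varepsilon\,(\bar\Phi R^{-1/3}+\kappa).\tag{E.2}
$$

Indeed,
$$\Phi(y)-\Phi(b)=\int_0^{\bar\Phi}\big[\mathbf 1\{\Phi(y)>z\}-\mathbf 1\{\Phi(b)>z\}\big]\,dz.$$
Up to sign, the bracket is the indicator of a union of at most two intervals. These intervals miss $I_0$, except for $z$ in a set of length at most $\kappa$. This proves (E.2).

*Step 2: Bound the unweighted gain.* Let $D=\sum_j\nu(\partial_jf_j)$. Both $w$ and $g$ are monotone, bounded by $C\Lambda$ on $[0,M]$, and have oscillation at most $\Lambda/R$ on $I_0$. Since $w(b)=1$ and $\nu1=0$, (E.2) gives $|\nu\ell(f)-D|\le C\Lambda R^{-1/3}\varepsilon$. Lemma C.2 gives $\nu\ell(f)\ge(c_1-\Lambda/R)\varepsilon$. For $R$ large in terms of $\Lambda$,

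$$
D\ge c_1\varepsilon/2.\tag{E.3}
$$

*Step 3: Compute the gain from contraction.* Put $\psi(y)=w(\tau y)-w(y)$ and $G(y)=g(y)-g(\tau y)$. Off the exceptional sets of Lemma B.2, $\ell(\tau f)-\ell(f)$ equals

$$
H=\sum_j\Big[\psi(|f_j|)\,\partial_jf_j-t\,w(\tau|f_j|)\,\partial_jf_j-G(|f_j|)\Big].
$$

On $[0,b]$, the profile is concave and nonincreasing. Hence $\psi'(y)=|w'(y)|-\tau|w'(\tau y)|\ge0$ almost everywhere there. On $[b,\infty)$, $\psi$ is nonincreasing, and it vanishes beyond $2b$. Thus $\psi\ge0$, its superlevel sets are intervals, and its maximum is $\psi(b)=\Delta$.

By subadditivity of $\omega$, the oscillation of $\psi$ on $I_0$ is at most $2(\Lambda-1)\omega(\rho)=2\Delta/R$. By (E.2), the first term contributes at least $\Delta D-C\Delta R^{-1/3}\varepsilon$ to $\nu H$.

By (B.1), the second term contributes at most $dt\Lambda Z(1)$ in absolute value. For the third, $G(0)=0$ and $G'(y)=-y\psi(y)+(1-\tau^2)y\,w(\tau y)$, so

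$$
|\nu G(|f_j|)|\le Z(1)\int_0^M|G'|\le(2b^2\Delta+t\Lambda M^2)\,Z(1).
$$

By (E.1), these two contributions are at most $C\Delta\varepsilon/R$. With (E.3),

$$
\nu H\ge\Delta\varepsilon\,(c_1/2-CR^{-1/3}).
$$

*Step 4: Bound the cost.* By (A.2), $b^2\rho\le t$ and (E.1),

$$
PH=\mathcal E(\tau f)-\mathcal E(f)\le\Lambda\big(\|f-s_b\|^2+dM^2t^2\big)\le C\Delta\varepsilon/R .
$$

The exceptional observations change the empirical loss by at most $C\Lambda V/n=C\Lambda\varepsilon^2\le C\Delta\varepsilon/R$. The tolerance $\Lambda/n$ in (3) obeys the same bound. Since $P_nH=PH-\nu H$,

$$
\widehat{\mathcal L}(\tau f)+\Lambda/n-\widehat{\mathcal L}(f)\le-\Delta\varepsilon\,(c_1/2-CR^{-1/3})<0
$$

for large $R$. This contradicts (3). Hence $\|\widehat s-s_b\|^2\ge qb^4\rho^2$ with high probability. □

### E.2 Proof of Corollary 2

*Proof.* We solve (5) in each case.

For the first modulus, $\delta\ge R\varepsilon\ge n^{-1/2}$, so $\delta^2=R\varepsilon\,\omega(\delta)\ge\varepsilon\,e^{-O(\sqrt{\log n})}$. The second equation in (5) reads $\sqrt{\log(e/\rho)}=\sqrt{\log(e/\delta)}+\log R$. Hence $\rho\ge\delta\,e^{-O(\sqrt{\log n})}$.

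For the second modulus, $\delta=(R\varepsilon)^{1/(2-\alpha)}$ and $\rho=R^{-1/\alpha}\delta$. For the third, $\delta=AR\varepsilon$ and $\rho=A\varepsilon$. This proves the middle column.

For the first two rows, the same bounds hold for the worst-case risk at every admissible size. Resolving sizes with $\varepsilon>1/R$ are covered by (D.3), and nonresolving sizes by Lemma C.3. The worst-case risk is also $\gtrsim V^{-2m/d}$ by Lemma C.3. Minimizing the larger of the two bounds over $V$ gives the last column. □
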